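\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[round]{natbib}
\usepackage[a4paper,total={6in,8.6in}]{geometry}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{propo}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\df}{\mathrm{df}}
\newcommand{\Ebar}{\bar{\mathcal{E}}}

\title{Two moments suffice: a scalar proof of the risk bounds\\ for linear rules over the ellipsoid}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This note starts from a question: \emph{How much does one need to know about a random design to control the risk of the best linear prediction rule?} Ayme and Loureiro showed that this risk, averaged over targets on an ellipsoid, lies between two dimension-free expressions given by the degrees of freedom. We give a simpler proof of their theorem, with the same hypotheses and constants. Each population eigenvector carries a nonnegative random variable whose mean and second moment are immediate to compute. The lower bound is Jensen's inequality for this variable, and the upper bound is Jensen's inequality for its size-biased version. No auxiliary estimator and no operator convexity are needed. The same argument shows that their lower bound on the variance-like part of the risk, proved for a worst-case design, holds for every admissible design.
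\end{abstract}

\section{Introduction}

When the dimension $d$ exceeds the sample size $n$, linear regression admits no finite guarantee that is uniform over all targets. \citet{AL}, cited below as [AL], recovered finite guarantees by averaging the target over an ellipsoid and optimizing over rules that are linear in the labels. Their main theorem [AL, Theorem~4.1] states that the resulting excess risk $\Ebar$ satisfies
\begin{equation}\label{eq:intro}
\lambda\,\df_1(\Sigma_H;\lambda)\;\le\;\Ebar\;\le\;(\lambda+\lambda_0)\,\df_1(\Sigma_H;\lambda+\lambda_0).
\end{equation}
Here $\Sigma_H$ is the input covariance weighted by the prior, $\df_1$ denotes the degrees of freedom, $n\lambda$ is the noise variance, and $n\lambda_0$ is a fourth-moment constant of the inputs. Thus the randomness of the design costs at most an additional ridge penalty $\lambda_0$.

The original proof treats the two sides of \eqref{eq:intro} by different methods. The lower bound uses the operator convexity of the matrix inverse. The upper bound introduces a trial rule built from the population resolvent, expands its bias and its variance into traces, and tunes its penalty so that these traces recombine.

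The purpose of this note is to obtain both sides from the convexity of $1/t$ on the positive half-line. The \textbf{main contributions} are the following.
\begin{itemize}[leftmargin=*]
\item Proposition~\ref{prop:spectral} writes the optimal risk in terms of real random variables, one for each eigenvector of $\Sigma_H$, and gives their first two moments.
\item Theorem~\ref{thm:main} is \eqref{eq:intro} at full strength, including the noiseless case. It follows from the proposition by two applications of the scalar Jensen inequality. The complete proof, starting from the definition of the risk, is in Appendices~\ref{app:spectral} and~\ref{app:main}.
\item Two complements follow, neither of which is needed for the main theorem. Theorem~\ref{thm:variance} strengthens [AL, Theorems~4.5 and~4.7] by a third application of Jensen's inequality. Theorem~\ref{thm:noiseless} recovers the implicit-noise bound [AL, Theorem~4.10] without singular Wishart matrices.
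\end{itemize}

\paragraph{Related work ---}
The lower bound in \eqref{eq:intro} appears in the study of Gaussian process learning curves \citep{OV}. Apart from [AL], the closest result is Lemma~2 of \citet{MR}, whose short proof combines exchangeability, the Sherman--Morrison identity and operator convexity. It requires bounded inputs and gives the weaker upper bound $(\lambda+\lambda_0)\df_1(\Sigma_H;\lambda)$, which becomes proportional to the rank as $\lambda\to0$.

The tools used here are classical. Bounding $v^\top g(M)v$ through the moments of the spectral measure of $M$ at $v$ is the method of \citet{G} and \citet{GM}. Our two scalar bounds are the lowest-order Gauss and Gauss--Radau bounds of that theory, and are also known as bounds on reciprocal moments \citep{Lew,Wooff}. For sample covariance matrices, such spectral measures were studied asymptotically by \citet{BMP}. Our observation is that the method, applied to the \emph{expected} spectral measure at a \emph{population} eigenvector, gives exactly \eqref{eq:intro}. We are not aware of an earlier proof along these lines.

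\medskip
\noindent\textbf{Notations.} We write $[n]=\{1,\dots,n\}$, $\|\cdot\|$ for the Euclidean norm, $\preceq$ for the Loewner order and $M^\dagger$ for the pseudoinverse. If $M$ is symmetric, $g(M)$ is obtained by applying $g$ to its eigenvalues. For $t,\lambda\ge0$ we set
\[
r_\lambda(t)=\frac{\lambda}{t+\lambda},\qquad\text{with the convention } r_0(0)=1 .
\]
Thus $r_\lambda(0)=1$ for all $\lambda\geq 0$, and $r_0$ is the indicator function of $\{0\}$.

\section{Setting}\label{sec:setting}

We work in the model of [AL]. The input $X\in\R^d$ has a finite second moment $\Sigma=\E[XX^\top]$, and
\[
Y=X^\top\theta_\star+\epsilon,\qquad \E[\epsilon\mid X]=0,\qquad \E[\epsilon^2\mid X]=\sigma^2\ge0 .
\]
The training set consists of $n\geq1$ independent copies $(X_i,Y_i)$ of $(X,Y)$. A \emph{linear prediction rule} has the form $\hat f(X)=\sum_{i=1}^n l_iY_i$, where the weight vector $l\in\R^n$ is a measurable function of the test input $X$, the training inputs, and possibly an independent random seed.

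\paragraph{Averaged risk ---}
The target is drawn from a prior $\nu$, independently of the inputs, the noise and the seed. In [AL], $\nu$ is supported on an ellipsoid. We only use that $H=\E_\nu[\theta_\star\theta_\star^\top]$ is finite. The \emph{optimal averaged excess risk} is
\[
\Ebar(\sigma^2)=\inf_{\hat f}\;\E\big[(\hat f(X)-X^\top\theta_\star)^2\big],
\]
where the infimum runs over linear prediction rules and the expectation includes $\theta_\star\sim\nu$. The prior is absorbed into the inputs by setting
\[
\tilde X=H^{1/2}X,\qquad \tilde X_i=H^{1/2}X_i,\qquad
\Sigma_H=\E[\tilde X\tilde X^\top],\qquad
\hat\Sigma_H=\frac1n\sum_{i=1}^n\tilde X_i\tilde X_i^\top .
\]
The main theorem has a single hypothesis, which is Assumption~2 of [AL].

\begin{assumption}\label{ass:L}
For some constant $L_H$, we have $\E[\|\tilde X\|^2\tilde X\tilde X^\top]\preceq L_H^2\Sigma_H$.
\end{assumption}

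Throughout, $\lambda=\sigma^2/n$ and $\lambda_0=L_H^2/n$.

\paragraph{Degrees of freedom ---}
Let $s_1\ge\dots\ge s_d\ge0$ be the eigenvalues of $\Sigma_H$, with orthonormal eigenvectors $v_1,\dots,v_d$. For $\mu\geq0$ and $p\in\{1,2\}$, let $\df_p(\Sigma_H;\mu)=\sum_{j:\,s_j>0}s_j^p/(s_j+\mu)^p$. In particular,
\begin{equation}\label{eq:df}
\mu\,\df_1(\Sigma_H;\mu)=\sum_{j=1}^d s_j\,r_\mu(s_j).
\end{equation}

\section{Spectral form of the optimal averaged risk}\label{sec:spectral}

To each population eigenvector $v_j$ we attach a random variable $T_j\ge0$. Draw the training inputs and take an orthonormal eigenbasis of $\hat\Sigma_H$. Select one basis vector $\hat v$ with probability $(v_j^\top\hat v)^2$, and let $T_j$ be its eigenvalue. Equivalently, the law of $T_j$ is defined by
\begin{equation}\label{eq:T}
\E[g(T_j)]=\E\big[v_j^\top g(\hat\Sigma_H)\,v_j\big]\qquad\text{for every Borel function } g\ge0 .
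\end{equation}

\begin{propo}\label{prop:spectral}
For every $\sigma^2\ge0$, ridge regression on $(\tilde X_i)_{i\in[n]}$ with penalty $\lambda$ is an optimal linear rule (for $\lambda=0$, take the minimum-norm solution). Moreover:
\begin{itemize}[leftmargin=*]
\item (Spectral form)
\begin{equation}\label{eq:spectral}
\Ebar(\sigma^2)=\E\,\Tr\big(\Sigma_H\,r_\lambda(\hat\Sigma_H)\big)=\sum_{j=1}^d s_j\,\E[r_\lambda(T_j)] .
\end{equation}
\item (Moments) Under Assumption~\ref{ass:L},
\begin{equation}\label{eq:moments}
\E[T_j]=s_j,\qquad \E[T_j^2]\le s_j(s_j+\lambda_0).
\end{equation}
\end{itemize}
\end{propo}

\begin{remark}
The optimality of ridge regression and the first equality in \eqref{eq:spectral} are a standard least-squares computation, stated in [AL, Proposition~3.1]. We repeat it in Appendix~\ref{app:spectral} to keep the note self-contained. The second equality makes the problem one-dimensional: comparing \eqref{eq:spectral} with \eqref{eq:df}, it only remains to compare $\E[r_\lambda(T_j)]$ with $r_\mu(\E T_j)$.
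\end{remark}

\section{Upper and lower bounds}\label{sec:bounds}

We first give the bounds that need only Assumption~\ref{ass:L}. We then turn to the noiseless error, for which a symmetry assumption gives a nontrivial lower bound.

\subsection{Noisy case}\label{sec:noisy}

\paragraph{The main theorem ---}
The statement below also covers $\sigma^2=0$.

\begin{theorem}[{[AL, Theorem~4.1]}]\label{thm:main}
Suppose that Assumption~\ref{ass:L} holds. Then, for all $n,d\ge1$ and $\sigma^2\ge0$,
\[
\lambda\,\df_1(\Sigma_H;\lambda)\;\le\;\Ebar(\sigma^2)\;\le\;(\lambda+\lambda_0)\,\df_1(\Sigma_H;\lambda+\lambda_0),
\]
where $\lambda=\sigma^2/n$ and $\lambda_0=L_H^2/n$.
\end{theorem}

\begin{remark}
The proof, in Appendix~\ref{app:main}, explains the form of the bounds.
\begin{enumerate}[leftmargin=*,label=(\alph*)]
\item Reweighting the law of $T_j$ by $T_j/s_j$, an operation called \emph{size-biasing}, moves its mean from $s_j$ to at most $s_j+\lambda_0$. This shift is the additional penalty in the upper bound. It does not have to be guessed or tuned.
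\item In each direction, the lower bound corresponds to a constant $T_j$, and the upper bound to a $T_j$ with values in $\{0,s_j+\lambda_0\}$. The theorem is therefore the most that can be deduced from \eqref{eq:spectral} and \eqref{eq:moments} alone.
\item From the original proof we keep the least-squares identity and the one-line computation of $\E[\hat\Sigma_H^2]$. The trial rule, the estimates of its bias and variance, the choice of its penalty and the operator Jensen inequality are no longer needed.
\end{enumerate}
\end{remark}

\paragraph{The variance-like term ---}
Following [AL], we call $\Ebar(\sigma^2)-\Ebar(0)$ the variance-like term. Changing the convex function in the proof of the upper bound gives a lower bound on this term.

\begin{theorem}\label{thm:variance}
Let $\sigma^2>0$. For every input distribution satisfying Assumption~\ref{ass:L},
\begin{align*}
\Ebar(\sigma^2)-\Ebar(0)
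&\ge(\lambda+\lambda_0)\,\df_1(\Sigma_H;\lambda+\lambda_0)-\lambda_0\,\df_1(\Sigma_H;\lambda_0)\\
&\ge\lambda\,\df_2(\Sigma_H;\lambda+\lambda_0)\\
&\ge(1+L_H^2/\sigma^2)^{-2}\,\lambda\,\df_2(\Sigma_H;\lambda).
\end{align*}
\end{theorem}

\begin{remark}
In [AL, Theorem~4.7], the first bound is obtained for the supremum over admissible distributions, whereas here it holds for each of them. The other two bounds contain the two cases of [AL, Theorem~4.5]. The second removes the factor $1-L_H^2/\sigma^2$ and the condition $L_H^2<\sigma^2$. The third removes the requirement that the inputs be bounded.
\end{remark}

\subsection{Noiseless case}\label{sec:noiseless}

At $\sigma^2=0$, the spectral form reads $\Ebar(0)=\sum_j s_j\,\mathbb{P}(T_j=0)$. The constraints \eqref{eq:moments} cannot force an atom at zero, so a lower bound needs more information. We use Assumption~4 of [AL].

\begin{assumption}\label{ass:iso}
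The direction of $Z=\Sigma^{-1/2}X$ is uniformly distributed on the unit sphere.
\end{assumption}

\begin{theorem}[{[AL, Theorem~4.10]}]\label{thm:noiseless}
Suppose that Assumption~\ref{ass:iso} holds. Then $\Ebar(0)\le\bar\lambda_0\,\df_1(\Sigma_H;\bar\lambda_0)$ with $\bar\lambda_0=3\Tr(\Sigma_H)/n$. Moreover, whenever $n+2<k\le d$ and $s_k>0$,
\[
\Ebar(0)\ge\mu_k\,\df_1(\Sigma_H;\mu_k),\qquad\text{where}\quad
\mu_k=\frac{(k-1)(k-n-2)}{n\sum_{m=2}^k s_m^{-1}} .
\]
\end{theorem}

\begin{remark}
The implicit noise variance of [AL] can be taken to be $\sigma_0^2=n\max_k\mu_k$. As in [AL], we reduce to Gaussian inputs and compare one feature with $k-1$ others. We then exhibit a vector orthogonal to the sample, in the spirit of the range-finder analysis of \citet{HMT}, and use the scalar Jensen inequality. This replaces two operator Jensen inequalities, a comparison of generalized inverses, and the formula for the mean pseudoinverse of a singular Wishart matrix.
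\end{remark}

\section{Conclusion}

The bounds of Ayme and Loureiro on the optimal averaged risk depend on the design only through two moments in each eigendirection. Jensen's inequality gives the lower bound before size-biasing and the upper bound after it. The size-biased law also controls the variance-like term for every admissible design. Among the bounds considered here, only the lower bound on the noiseless error uses more about the distribution of the inputs.

\appendix

\section{Proof of Section~\ref{sec:spectral}}\label{app:spectral}

\begin{proof}[Proof of Proposition~\ref{prop:spectral}]
\textbf{Spectral form.}
Let $\mathbf X$ be the $d\times n$ matrix with columns $\tilde X_i$. The error of a linear rule is $(\sum_i l_iX_i-X)^\top\theta_\star+\sum_i l_i\epsilon_i$. Conditionally on the inputs and the seed, its mean square is
\[
\|\mathbf Xl-\tilde X\|^2+\sigma^2\|l\|^2 .
\]
This is minimized by the ridge weights $l=(\mathbf X^\top\mathbf X+\sigma^2I)^\dagger\mathbf X^\top\tilde X$, which define a linear rule. In the singular bases of $\mathbf X$, the minimization splits into the scalar problems
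\[
\min_{u\in\R}\,\big\{(\sqrt{nt}\,u-x)^2+\sigma^2u^2\big\}=r_\lambda(t)\,x^2 ,
\]
where $t\geq0$ is an eigenvalue of $\hat\Sigma_H$ and $x$ is the corresponding coordinate of $\tilde X$. The minimum is therefore $\tilde X^\top r_\lambda(\hat\Sigma_H)\tilde X$. Since $\tilde X$ is independent of $\hat\Sigma_H$ and has second moment $\sum_js_jv_jv_j^\top$, taking expectations and using \eqref{eq:T} gives \eqref{eq:spectral}.

\smallskip
\noindent\textbf{Moments.}
We have $\E[\hat\Sigma_H]=\Sigma_H$ and, by independence of the inputs,
\[
\E[\hat\Sigma_H^2]=\frac{n-1}{n}\,\Sigma_H^2+\frac1n\,\E\big[\|\tilde X\|^2\tilde X\tilde X^\top\big]\preceq\Sigma_H^2+\lambda_0\Sigma_H .
\]
Evaluating these quadratic forms at $v_j$ gives \eqref{eq:moments}.
\end{proof}

\section{Proof of Section~\ref{sec:noisy}}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

\begin{proof}
Fix $j$ with $s_j>0$, and write $s=s_j$ and $T=T_j$. Let $T^*$ be the size-biased version of $T$, with law $\mathbb{P}(T^*\in dt)=(t/s)\,\mathbb{P}(T\in dt)$. By \eqref{eq:moments}, this is a probability law on $(0,\infty)$, and $\E[T^*]=\E[T^2]/s\le s+\lambda_0$. Jensen's inequality, applied to $T$ and then to $T^*$, gives
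\begin{align*}
\E[r_\lambda(T)]&\ge\frac{\lambda}{\E[T]+\lambda}=r_\lambda(s),\\
1-\E[r_\lambda(T)]=s\,\E\Big[\frac1{T^*+\lambda}\Big]&\ge\frac{s}{s+\lambda_0+\lambda}=1-r_{\lambda+\lambda_0}(s).
\end{align*}
Both lines hold for $\lambda=0$ as well, the first one trivially. Hence
\[
r_\lambda(s_j)\le\E[r_\lambda(T_j)]\le r_{\lambda+\lambda_0}(s_j).
\]
Multiply by $s_j$ and sum over $j$. By \eqref{eq:df} and \eqref{eq:spectral}, this is the theorem.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:variance}}

\begin{proof}
Keep the notation above. The function
\[
g(t)=\frac1t-\frac1{t+\lambda}=\frac{\lambda}{t(t+\lambda)}
\]
is decreasing and convex on $(0,\infty)$. The difference $r_\lambda(t)-r_0(t)$ equals $t\,g(t)$ for $t>0$ and vanishes at $t=0$. By Jensen's inequality,
\[
\E[r_\lambda(T)-r_0(T)]=s\,\E[g(T^*)]\ge s\,g(s+\lambda_0)=r_{\lambda+\lambda_0}(s)-r_{\lambda_0}(s).
\]
Multiplying by $s=s_j$ and summing gives the first inequality. The other two follow by summing
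\[
s^2g(s+\lambda_0)\ge\frac{\lambda s^2}{(s+\lambda+\lambda_0)^2}\ge\frac{1}{(1+\lambda_0/\lambda)^2}\,\frac{\lambda s^2}{(s+\lambda)^2}.\qedhere
\]
\end{proof}

\section{Proof of Section~\ref{sec:noiseless}}

\begin{proof}[Proof of Theorem~\ref{thm:noiseless}]
\textbf{Step 1: Gaussian inputs and the upper bound.}
The matrix $r_0(\hat\Sigma_H)$ is the projection onto the orthogonal complement of $\tilde X_1,\dots,\tilde X_n$. Replacing each length $\|Z_i\|$ by an independent $\chi_d$ variable leaves this projection unchanged and makes the inputs $\mathcal N(0,\Sigma)$. By \eqref{eq:spectral}, we may thus assume that the inputs are Gaussian. Then
\[
\E[\|\tilde X\|^2\tilde X\tilde X^\top]=\Tr(\Sigma_H)\Sigma_H+2\Sigma_H^2\preceq3\Tr(\Sigma_H)\Sigma_H,
\]
and the upper bound is Theorem~\ref{thm:main} with $\sigma^2=0$.

\smallskip
\noindent\textbf{Step 2: a vector orthogonal to the sample.}
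Write $(v_m^\top\tilde X_i)_{i\in[n]}=\sqrt{s_m}\,z_m$, where $z_1,\dots,z_d$ are independent $\mathcal N(0,I_n)$ vectors. Fix $j$ with $s_j>0$, and a set $J\subset[k]\setminus\{j\}$ of size $k-1$. The matrix $W=\sum_{m\in J}z_mz_m^\top$ is almost surely invertible, since $k-1>n$. The coefficients $c_m=z_m^\top W^{-1}z_j$ satisfy $\sum_{m\in J}c_mz_m=z_j$, so
\[
w=v_j-\sum_{m\in J}c_m\sqrt{s_j/s_m}\;v_m
\]
is orthogonal to every $\tilde X_i$. Consequently $v_j^\top r_0(\hat\Sigma_H)v_j\ge(v_j^\top w)^2/\|w\|^2=1/\|w\|^2$.

\smallskip
\noindent\textbf{Step 3: its mean squared length.}
The matrix $W$ is the Gram matrix of $n$ independent standard Gaussian vectors of $\R^{k-1}$. Thus $1/(W^{-1})_{ii}$ is the squared distance from the $i$-th vector to the span of the others. This is a $\chi^2_{k-n}$ variable, whose inverse has mean $1/(k-n-2)$. The $c_m$ are identically distributed, $\sum_{m\in J}c_m^2=z_j^\top W^{-1}z_j$, and $z_j$ is independent of $W$. Therefore
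\[
\E[c_m^2]=\frac{\E\,\Tr(W^{-1})}{k-1}=\frac{n}{(k-1)(k-n-2)} .
\]
As the eigenvalues are nonincreasing, $\sum_{m\in J}s_m^{-1}\le\sum_{m=2}^ks_m^{-1}$, and so $\E\|w\|^2\le1+s_j/\mu_k$. By Step~2 and Jensen's inequality,
\[
\E[r_0(T_j)]\ge\frac1{\E\|w\|^2}\ge r_{\mu_k}(s_j).
\]
Multiplying by $s_j$ and summing gives the lower bound.
\end{proof}

\end{document}
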